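\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\ecd}{\varepsilon_{\mathrm{cd}}}
\newcommand{\pC}{\mathsf{C}}

\title{Consistency Models at Any Step Size:\\ One-step Generation from a Corrected Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency models generate samples in one or a few long jumps, but their guarantees under an $L^2$ score error rely on short steps or on Lipschitz constants. Jain, Huang, Ma and Zhang obtained KL error $O(\varepsilon^2)$ in $O(L\log(d/\varepsilon))$ steps for an $L$-Lipschitz score estimate, and asked whether their step size restriction can be relaxed. We remove both the restriction and the Lipschitz assumption by correcting the score estimate before it is distilled. The corrected score is twice the estimate minus the gradient of its evidence lower bound, and it has an unbiased estimator that calls the score network twice. Its consistency function reaches KL error $O(\varepsilon^2)$ in \emph{one} step, at the same score accuracy, for all data with a finite second moment. The same function has a dimension-free Hellinger guarantee for \emph{every} multi-step schedule, including that of the original consistency model. We also construct a one-step map that uses polynomially many score calls, and we account for distillation error. Without a correction, we show that the number of steps must be linear in $L$ up to a logarithm.
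\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,songsde} learn the scores of noisy versions of the data and use them to turn noise into samples. One can run either a reverse stochastic differential equation (SDE) or the probability flow ordinary differential equation (PF-ODE). With exact scores the two have the same marginals. With estimated scores they behave differently. The KL error of the SDE is at most the score matching error plus an initialization term \cite{songml,chen23}, while the ODE can fail even when the score error is arbitrarily small \cite{lisharp,liunified}.

Consistency models \cite{songcm,kim} distill the solution map of the PF-ODE into a network, so they inherit this sensitivity. Jain, Huang, Ma and Zhang \cite{jain} control it by adding noise after each application of the map. Their main theorem assumes an $L$-Lipschitz score estimate and jumps of length at most $1/(2(1+L))$. It gives KL error $O(\varepsilon^2)$ after $O(L\log((d+m_2)/\varepsilon))$ jumps, where $m_2$ is the second moment of the data. This excludes the original consistency model, which jumps directly to the data end of the trajectory, and they leave that case open. We therefore ask:
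\begin{quote}
\emph{Given only an $L^2$-accurate score estimate, can one build a consistency function that stays accurate over jumps of any length?}
\end{quote}

We show that one can. We keep the sampler of \cite{jain} and the form of the PF-ODE. The one change is that the estimate $\hat s$ is replaced by an explicit function $\tilde s$ of it, which needs no further data. As in \cite{jain}, a step means one evaluation of the consistency function. Our contributions are the following.
\begin{itemize}
\item One step gives KL error at most $\frac12(d+m_2)e^{-2T}+T\es^2+\eta$, for any chosen $\eta>0$ and with no smoothness assumption (Theorem~\ref{thm:one}).
\item Every multi-step schedule has a Hellinger guarantee. It depends on the schedule only through the number of jumps that cross the same time (Theorem~\ref{thm:multi}).
\item With the uncorrected score, the accuracy obtained in \cite{jain} requires $\Omega(L/T)$ steps, where $T$ is logarithmic (Theorem~\ref{thm:lower}). Some modification is therefore necessary.
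\item A one-step map with the same KL guarantee can be evaluated with polynomially many score calls (Theorem~\ref{thm:finite}). Distillation error enters additively, with no Lipschitz constant of the learned network (Theorem~\ref{thm:student}).
\end{itemize}

\subsection{Related Work}

\paragraph{SDE-based analysis.}
Under an $L^2$ score error and a second moment bound, the number of score queries needed for sampling was reduced from a polynomial \cite{chen23} to $\tilde O(d/\varepsilon^2)$ \cite{benton}, and then to $d\,\mathrm{polylog}(d/\varepsilon)$ \cite{fors}. Following the lower bound of \cite{xun}, the optimal count is now known to be $\tilde\Theta(\sqrt d+d\,\es^2/\varepsilon^2)$, with suitably normalized score error \cite{settle,wang}. At the accuracy $\es=\tilde\Theta(\varepsilon)$ considered here, a sampler that queries the score thus needs nearly $d$ calls. A consistency model moves that cost to training.

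\paragraph{ODE-based analysis.}
Guarantees for the PF-ODE use stochastic correctors \cite{chenode} or assumptions on the derivatives of the estimate \cite{lisharp,liunified}. The evidence lower bound (ELBO) that we use is due to \cite{songml,huang}, where it bounds the likelihood of the \emph{SDE}. Lu et al.\ \cite{lu} showed that score matching does not control the likelihood of the ODE, and they added higher-order losses. Deveney et al.\ \cite{deveney} instead penalize a Fokker--Planck residual. These two works also record that the learned SDE has its own probability flow, driven by $2\hat s_t-\nabla\log p_t^{\mathrm{SDE}}$. That field involves the intractable marginals of the SDE. Our starting observation is that the ELBO, a plain Gaussian average, can replace $\log p_t^{\mathrm{SDE}}$ with no loss in the guarantee.

\paragraph{Consistency model analysis.}
The bounds of Lyu et al.\ \cite{lyu} depend on a Lipschitz constant of the learned map. Chen et al.\ \cite{chencm} avoid that constant in Wasserstein bounds, but measure consistency along the ODE of the \emph{true} score. Spagnoletti et al.\ \cite{spag} treat arbitrary schedules in $W_2$ under stability assumptions on the exact or the learned map. The closest work is \cite{jain}, whose sampler, assumptions and Gaussian chain rule argument we use.

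\section{Preliminaries, Setup and Assumptions}

\paragraph{Diffusion models.}
The forward process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$ in $\R^d$, with $X_0\sim p_{\mathrm{data}}$. Its marginal is $p_t$, its score is $s_t=\nabla\log p_t$, and $J(t)=\E|s_t(X_t)|^2$. Let $\gamma$ be the standard Gaussian density, $Z\sim\gamma$ and $\sigma_t^2=1-e^{-2t}$. The semigroup and its generator are
\[
P_t\phi(x)=\E\,\phi(e^{-t}x+\sigma_tZ),\qquad \mathcal L=\Delta-x\cdot\nabla .
\]
We work on $[\delta,T]$ with $T\ge2$ and $0\le\delta\le1$. The value $\delta=0$ is allowed only if $\KL{p_{\mathrm{data}}}{\gamma}<\infty$.

\paragraph{Consistency model.}
A field $\bar s$ defines the PF-ODE $\dot Y_t=-Y_t-\bar s_t(Y_t)$. Its consistency function sends $(t',t,x)$ to the value $Y_{t'}$ of the solution with $Y_t=x$. We write $\hat f$ for the consistency function of the estimate $\hat s$. This is the map analyzed in \cite{jain}.

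\paragraph{Notational remark.}
We identify measures with their densities and write $F_\#\mu$ for a pushforward. The Hellinger distance is given by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\TV\le H$, $H^2\le2\TV$ and $H^2\le\mathrm{KL}$.

\subsection{Multi-step sampling and assumptions}

A schedule consists of times $\delta\le t_0<\dots<t_K=T$ and $t'_k\in[\delta,t_k]$ for $k<K$. Step $k$ jumps back by $h'_k=t_k-t'_{k-1}$ and then adds noise for time $g_k=t_{k-1}-t'_{k-1}$. The \emph{overlap} of the schedule is
\[
N=\max_t\#\{k:\ t'_{k-1}<t<t_k\}\le K .
\]
The schedule in \cite[Corollary 3.2]{jain} has $N=2$. The original consistency model has $t'_k=\delta$ for all $k$, so $N=K$.

\begin{algorithm}[H]
\caption{Multi-step generation with a consistency function $f$ \cite{kim,jain}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\hat x_K\sim\gamma$.
\FOR{$k=K,\dots,1$}
\STATE $\hat x_{k-1}=e^{-g_k}f(t'_{k-1},t_k,\hat x_k)+\sigma_{g_k}Z_k$, with a fresh $Z_k\sim\gamma$.
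\ENDFOR
\STATE Return $\hat x_0$. The law of $\hat x_k$ is denoted by $\hat p_{t_k}$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a:score}
The estimate $\hat s$ is Borel and $\int_\delta^T\E|\hat s_t(X_t)-s_t(X_t)|^2dt\le T\es^2$.
\end{assumption}
\begin{assumption}\label{a:mom}
The data satisfy $m_2=\E|X_0|^2<\infty$.
\end{assumption}
These are the first two assumptions of \cite{jain}, except that we need the score error only on average over time.

\subsection{The corrected score}

Fix a tolerance $\eta\in(0,1]$. Choose a lag $\tau\in(0,1]$ and a radius $B$ with
\begin{equation}\label{eq:param}
\int_\delta^{\delta+\tau}J+2\tau\int_\delta^TJ\le\frac\eta2,\qquad B=\frac{5d}{\sigma_{\delta+\tau}^2}\sqrt{\frac T\eta}.
\end{equation}
For $\delta>0$ we take $\tau=\eta\sigma_\delta^2/(6Td)$. For $\delta=0$ every small enough $\tau$ works. Both claims are checked in Appendix~\ref{app:mean}. With $\Pi_B$ the projection onto the ball of radius $B$, put
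\begin{equation}\label{eq:v}
v_t=e^{-\tau}\,\Pi_B\,\hat s_{t+\tau}\quad(t\le T-\tau),\qquad v_t=0\quad(t>T-\tau).
\end{equation}
Let $a_t=P_\tau v_t$ and $c_t=P_\tau(|v_t|^2)$. These are smooth stand-ins for $\hat s_t$ and $|\hat s_t|^2$. The ELBO and the \emph{corrected score} are
\begin{equation}\label{eq:u}
u_t=P_{T-t}\log\gamma-\int_t^TP_{r-t}\big(2\nabla\cdot a_r+c_r+d\big)\,dr,
\qquad \boxed{\ \tilde s_t=2a_t-\nabla u_t .\ }
\end{equation}
Let $\tilde f$ be the consistency function of $\tilde s$, and let $\tilde p_t=\tilde f(t,T,\cdot)_\#\gamma$.

The correction needs no simulation and no derivative of $\hat s$. Draw $r$ uniformly from $[t,T]$ and $Z\sim\gamma$, and set $\ell=r-t+\tau$ and $y=v_r(e^{-\ell}x+\sigma_\ell Z)$. Lemma~\ref{lem:est} shows that $\tilde s_t(x)=e^{-2(T-t)}x+\E\,\Xi_t(x;r,Z)$, where
\begin{equation}\label{eq:xi}
\Xi_t(x;r,Z)=2v_t(e^{-\tau}x+\sigma_\tau Z)+(T-t)\frac{e^{-\ell}}{\sigma_\ell}\Big[|y|^2Z+\frac{2e^{-\tau}}{\sigma_\ell}(ZZ^\top-I)y\Big].
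\end{equation}

\section{Main Results}

We first analyze inference with the exact function $\tilde f$, and then turn to computing and learning it. The upper bounds are stated in terms of
\[
\cE_*=\tfrac12(d+m_2)e^{-2T}+T\es^2+\eta .
\]

\subsection{Convergence in the KL divergence in one step}

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{a:score} and~\ref{a:mom}, we have $\log\tilde p_t(x)\ge u_t(x)$ for all $x\in\R^d$ and $t\in[\delta,T]$. Moreover, Algorithm~\ref{alg} with $f=\tilde f$, $K=1$ and any $\delta\le t'_0\le t_0<T$ satisfies
\[
\KL{p_{t_0}}{\hat p_{t_0}}\le\tfrac12(d+m_2)e^{-2T}+T\es^2+\eta .
\]
\end{theorem}
\noindent\textit{Proof Sketch.} The restriction on the step size in \cite{jain} comes from comparing trajectories by Gr\"onwall's inequality. We compare densities instead. Along every trajectory of the corrected ODE,
\[
\log\tilde p_t(Y_t)-u_t(Y_t)=\int_t^T\big(|a_r-\nabla u_r|^2+c_r-|a_r|^2\big)(Y_r)\,dr\ge0 ,
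\]
because the divergence terms cancel exactly. The mean of $\log p_t-u_t$ under $p_t$ is the score matching error plus the initialization error. See Appendix~\ref{app:one}.

\begin{corollary}\label{cor}
Let $\varepsilon\in(0,1]$, $T=\max\{2,\frac12\log\frac{d+m_2}{\varepsilon^2}\}$ and $\eta=\varepsilon^2/2$. If $\es\le\varepsilon/\sqrt T$, then one step gives KL error at most $2\varepsilon^2$.
\end{corollary}

At the same score accuracy, \cite[Corollary 3.2]{jain} takes $\Theta(L\log((d+m_2)/\varepsilon))$ steps and needs $\hat s$ to be $L$-Lipschitz. If $\KL{p_{\mathrm{data}}}{\gamma}<\infty$, we may also take $t_0=t'_0=\delta=0$. The sampler is then the original one-step consistency model, and the error is measured against $p_{\mathrm{data}}$ itself.

The corrected field is still a good estimate of the true score.

\begin{lemma}\label{lem:faithful}
There are sets $A_t$ with $p_t(A_t)\ge1-6\cE_*$ and $\int_\delta^T\E_{p_t}\big[|\tilde s_t-s_t|^2\mathbf 1_{A_t}\big]dt\le6\cE_*$.
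\end{lemma}
\noindent The proof is in Appendix~\ref{app:mass}.

\subsection{Multi-step sampling with arbitrary step sizes}

Theorem~\ref{thm:one} does not directly cover $K\ge2$, because noising $\tilde p_{t'}$ need not give $\tilde p_t$. The next result shows that the same $\tilde f$ works for all schedules. It also allows an inexact map.

\begin{theorem}\label{thm:multi}
Let Assumptions~\ref{a:score} and~\ref{a:mom} hold. Run Algorithm~\ref{alg} with any schedule of overlap $N$ and any Borel $f$. Put $\epsilon_k^2=\E_{x\sim\tilde p_{t_k}}|f(t'_{k-1},t_k,x)-\tilde f(t'_{k-1},t_k,x)|^2$. Then, with $0/0=0$,
\[
H(p_{t_0},\hat p_{t_0})\le4\sqrt{N\cE_*}+\Big(\sum_{k=1}^K\frac{\epsilon_k^2}{2g_k}\Big)^{1/2}.
\]
In particular, $f=\tilde f$ gives $H^2\le16N\cE_*$ for all jump lengths and noise durations.
\end{theorem}
\noindent\textit{Proof Sketch.} The sub-probability density $e^{u_t}$ loses mass at most $\cE_*$ between $T$ and $\delta$. We build a reference chain with a surviving part that stays below $e^{u_t}$. During a jump we discard some mass, and during noising we add a drift. Both costs are bounded by the mass that $e^{u_t}$ loses on that time interval. See Appendix~\ref{app:multi}.

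\subsection{The uncorrected case}

\begin{theorem}\label{thm:lower}
Let $p_{\mathrm{data}}=\gamma$ in any dimension, and let $L\ge2$, $K\ge1$ and $\es>0$. There is an $L$-Lipschitz estimate $\hat s$, with $\E_{p_t}|\hat s_t-s_t|^2\le\es^2$ for all $t$, such that the following holds. For every schedule with at most $K$ steps, $t_0\le1$ and $T\ge2$, Algorithm~\ref{alg} with $f=\hat f$ has
\[
\TV(p_{t_0},\hat p_{t_0})\ge\tfrac1{220}\min\big\{1,\ \es\sqrt{L/K}\big\}.
\]
\end{theorem}
\noindent\textit{Proof Sketch.} The score error is a moving periodic train of thin bumps. It is small in $L^2$, but no trajectory can cross a crest, so all trajectories are carried along. See Appendix~\ref{app:lower}.

\medskip
With $\es=\varepsilon/\sqrt T$ and small $\varepsilon$, KL error $O(\varepsilon^2)$ therefore requires $K=\Omega(L/T)$ for $\hat f$. No sharper analysis of the uncorrected map can give Corollary~\ref{cor}.

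\begin{remark}
Taking $L\ge K/\es^2$ shows that the non-smooth result \cite[Theorem 3.3]{jain} does not hold as stated. Its proof applies the score error bound along the estimated trajectory, whose law is not $p_t$. Theorems~\ref{thm:one} and~\ref{thm:multi} give guarantees under the same two assumptions.
\end{remark}

\subsection{Computing and distilling $\tilde f$}

Since small errors in a velocity can ruin its flow, it is not obvious that the expectation defining $\tilde s$ may be replaced by samples. It can, even with one fixed sample for each time step.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{a:score} and~\ref{a:mom} hold with $\delta>0$. For some $n\le\mathrm{poly}(d,m_2,T,1/\delta,1/\eta)$ there is an explicit random diffeomorphism $G=G_{n-1}\circ\dots\circ G_0$ with
\[
\E_G\,\KL{p_\delta}{(G^{-1})_\#\gamma}\le\cE_*+\eta .
\]
Each $G_i$ calls $\hat s$ at most twice. For $\zeta\in(0,1)$, the point $G^{-1}(x)$ can be computed within distance $\zeta$ using $O(n^2+n\log((1+|x|)/\zeta))$ calls.
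\end{theorem}
The expectation is outside the divergence: $G$ is drawn once and then used for all samples. The proof is in Appendix~\ref{app:finite}.

Now let $f_\theta$ be a Borel map with $f_\theta(t,t,x)=x$. It is trained on a grid $\delta=r_0<r_1<\dots<T$ that contains the schedule, using random solutions $(Y_t)$ of the corrected PF-ODE.

\begin{assumption}\label{a:cd}
For all $i$ and $k$ with $t'_k\le r_i<T$,
\[
\E|f_\theta(t'_k,r_{i+1},Y_{r_{i+1}})-f_\theta(t'_k,r_i,Y_{r_i})|^2\le\ecd^2(r_{i+1}-r_i)^2 .
\]
\end{assumption}
This has the form of the distillation assumption in \cite{lyu,jain}. The difference is that it is averaged over trajectories of the teacher rather than over $p_t$. The function $\tilde f$ satisfies it with $\ecd=0$.

\begin{theorem}\label{thm:student}
Let Assumptions~\ref{a:score}--\ref{a:cd} hold, and run Algorithm~\ref{alg} with $f=f_\theta$ and all $g_k>0$.
\begin{enumerate}
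\item[(a)] If the training trajectories have $Y_\delta\sim p_\delta$, and $K=1$ and $t'_0=\delta$, then $\KL{p_{t_0}}{\hat p_{t_0}}\le\cE_*+T^2\ecd^2/(4g_1)$.
\item[(b)] If they have $Y_T\sim\gamma$, then $H(p_{t_0},\hat p_{t_0})\le4\sqrt{N\cE_*}+\ecd\big(\sum_k(h'_k)^2/(2g_k)\big)^{1/2}$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:student}.

\section{Conclusions}

After an explicit correction of the score, one consistency step attains the KL guarantee that previously took $O(L\log(d/\varepsilon))$ steps, and no Lipschitz constant is needed. The same consistency function is accurate for every schedule, whereas the uncorrected one needs nearly $L$ steps. Two questions remain. For $K\ge2$ our bound is in Hellinger distance, and we do not know whether it holds in KL. We also do not show that a given network class can reach a small $\ecd$.

\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

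Until Lemma~\ref{lem:lag}, $v$ may be any Borel field on $[\delta,T]\times\R^d$ with $|v|\le B$. The objects $a,c,u,\tilde s,\tilde p$ are built from it as in \eqref{eq:u}. Define
\[
R_t=\E|v_t(X_{t+\tau})-s_t(X_t)|^2,\qquad \cE(v)=\KL{p_T}{\gamma}+\int_\delta^TR_t\,dt,
\]
and
\[
w_t(x)=x+\tilde s_t(x),\qquad b_t=a_t-\nabla u_t,\qquad \kappa_t=|b_t|^2+c_t-|a_t|^2 .
\]
Jensen's inequality gives $c_t\ge|a_t|^2$, so $\kappa_t\ge|b_t|^2\ge0$.

\subsection{The likelihood of the corrected PF-ODE}\label{app:lik}

For bounded $\phi$, differentiating the Gaussian kernel gives $|\partial^\alpha P_\tau\phi|\le C_{|\alpha|}\sigma_\tau^{-|\alpha|}\|\phi\|_\infty$. Also, $P_t$ does not increase the supremum norm of any derivative. Hence $a_t$, $c_t$ and $u_t(x)+\frac12e^{-2(T-t)}|x|^2$ are bounded together with each spatial derivative, uniformly in $t$. In particular $w_t$ is smooth and globally Lipschitz, and the maps $\tilde f(t',t,\cdot)$ are diffeomorphisms.

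By Duhamel's formula, $u_T=\log\gamma$ and $u_t-u_{t'}=\int_{t'}^t\dot u_r\,dr$, where
\begin{equation}\label{eq:pde}
\dot u=-\Delta u+x\cdot\nabla u+2\nabla\cdot a+c+d .
\end{equation}
The function $\dot u_r$ is locally Lipschitz in $x$ uniformly in $r$, and $\nabla u$ is jointly continuous. The chain rule therefore holds, in integrated form, along absolutely continuous curves. Time derivatives below are meant in this sense.

\begin{lemma}\label{lem:key}
We have
\begin{equation}\label{eq:key}
\dot u-w\cdot\nabla u-\nabla\cdot w=\kappa .
\end{equation}
Every solution of $\dot Y_t=-w_t(Y_t)$ satisfies
\begin{equation}\label{eq:kill}
\log\tilde p_t(Y_t)=u_t(Y_t)+\int_t^T\kappa_r(Y_r)\,dr .
\end{equation}
\end{lemma}
\begin{proof}
Since $w=x+2a-\nabla u$,
\[
\nabla\cdot w=d+2\nabla\cdot a-\Delta u,\qquad w\cdot\nabla u=x\cdot\nabla u+2a\cdot\nabla u-|\nabla u|^2 .
\]
Subtracting both from \eqref{eq:pde} leaves $c-2a\cdot\nabla u+|\nabla u|^2=\kappa$. This is \eqref{eq:key}, and it gives $\frac d{dt}u_t(Y_t)=(\nabla\cdot w_t+\kappa_t)(Y_t)$. Liouville's formula gives $\frac d{dt}\log\tilde p_t(Y_t)=\nabla\cdot w_t(Y_t)$. The two functions agree at $t=T$, which proves \eqref{eq:kill}.
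\end{proof}

\subsection{Score error and initialization error}\label{app:mean}

Write $X_t=e^{-t}X_0+\sigma_tZ$. Tweedie's formula says that $s_t(X_t)=-\E[Z\mid X_t]/\sigma_t$, so
\begin{equation}\label{eq:mom}
J(t)\le d/\sigma_t^2,\qquad \E|s_t(X_t)|^4\le3d^2/\sigma_t^4 .
\end{equation}
De Bruijn's identity for the forward process states that, for $t>0$,
\begin{equation}\label{eq:db}
\int p_t\log p_t=\int p_T\log p_T+\int_t^T(J(r)-d)\,dr .
\end{equation}
Suppose $\KL{p_0}{\gamma}<\infty$. Then $\KL{p_t}{\gamma}\to\KL{p_0}{\gamma}$ as $t\downarrow0$, by data processing and lower semicontinuity. Second moments converge as well. Thus \eqref{eq:db} holds at $t=0$ and $\int_0^TJ<\infty$, so \eqref{eq:param} holds for $\delta=0$ and small $\tau$. For $\delta>0$, \eqref{eq:mom} bounds the left side of the inequality in \eqref{eq:param} by $3T\tau d/\sigma_\delta^2=\eta/2$.

The next lemma is the usual relation between the ELBO and score matching \cite{songml,huang}, with the lag included.

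\begin{lemma}\label{lem:mean}
For $t\in[\delta,T]$, $\ \E_{p_t}[\log p_t-u_t]=\KL{p_T}{\gamma}+\int_t^TR_r\,dr\le\cE(v)$.
\end{lemma}
\begin{proof}
Integration by parts and the Markov property give
\[
\E_{p_r}[2\nabla\cdot a_r+c_r]=\E\big[|v_r(X_{r+\tau})|^2-2v_r(X_{r+\tau})\cdot s_r(X_r)\big]=R_r-J(r).
\]
Since $\E_{p_t}P_{r-t}\phi=\E_{p_r}\phi$, it follows that $\E_{p_t}u_t=\E_{p_T}\log\gamma-\int_t^T(R_r-J(r)+d)\,dr$. Subtract this from \eqref{eq:db}.
\end{proof}

\begin{lemma}\label{lem:lag}
The field $v$ in \eqref{eq:v} satisfies $\cE(v)\le\cE_*$.
\end{lemma}
\begin{proof}
Differentiate the Gaussian transition kernel from $t$ to $t+\tau$ and integrate by parts. This gives $\E[s_t(X_t)\mid X_{t+\tau}]=e^{-\tau}s_{t+\tau}(X_{t+\tau})$. By orthogonality, for $t\le T-\tau$,
\[
R_t=e^{-2\tau}\,\E_{p_{t+\tau}}|\Pi_B\hat s_{t+\tau}-s_{t+\tau}|^2+J(t)-e^{-2\tau}J(t+\tau).
\]
For $t>T-\tau$ we have $R_t=J(t)$. The terms involving $J$ integrate to
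\[
\int_\delta^{\delta+\tau}J+(1-e^{-2\tau})\int_{\delta+\tau}^TJ\le\eta/2 .
\]
Where $|s|\le B$ we have $|\Pi_B\hat s-s|\le|\hat s-s|$. Elsewhere $|\Pi_B\hat s-s|^2\le4|s|^2\le4|s|^4/B^2$. By \eqref{eq:mom}, the remaining term integrates to at most
\[
T\es^2+\frac{12Td^2}{\sigma_{\delta+\tau}^4B^2}\le T\es^2+\eta/2 .
\]
Finally put $q=e^{-2T}\le\frac12$. Convexity of KL and the formula for two Gaussians give
\[
\KL{p_T}{\gamma}\le\tfrac12\big[qm_2+d(-q-\log(1-q))\big]\le\tfrac12q(m_2+d).\qedhere
\]
\end{proof}

\subsection{Proving Theorem~\ref{thm:one}}

\begin{proof}
Every point $(t,x)$ lies on a trajectory, so \eqref{eq:kill} gives $\log\tilde p_t\ge u_t$. By Lemmas~\ref{lem:mean} and~\ref{lem:lag},
\begin{equation}\label{eq:klt}
\KL{p_t}{\tilde p_t}\le\E_{p_t}[\log p_t-u_t]\le\cE_*\qquad(\delta\le t\le T).
\end{equation}
When $K=1$, the laws $p_{t_0}$ and $\hat p_{t_0}$ are obtained from $p_{t'_0}$ and $\tilde p_{t'_0}$ by the same noising kernel. Data processing completes the proof.
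\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\subsection{The mass lost by the ELBO}\label{app:mass}

Let $\rho_t=e^{u_t}\le\tilde p_t$ and $M(t)=\int\rho_t$. By \eqref{eq:key} and $w=x+2b+\nabla u$,
\begin{equation}\label{eq:fp}
\dot\rho=\nabla\cdot(\rho w)+\kappa\rho=\Delta\rho+\nabla\cdot\big((x+2b)\rho\big)+\kappa\rho .
\end{equation}
The function $\rho_t$ and its spatial derivatives have Gaussian decay, uniformly in $t$. This justifies the integrations by parts below.

\begin{lemma}\label{lem:mass}
For $t'\le t$, $\ M(t)-M(t')\ge\int_{t'}^t\int|b_r|^2\rho_r\,dx\,dr$. Moreover $M(T)-M(\delta)\le\cE_*$, and
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\big(M(t_k)-M(t'_{k-1})\big)\le N\cE_* .
\end{equation}
\end{lemma}
\begin{proof}
Integrating \eqref{eq:fp} gives $\dot M=\int\kappa\rho\ge\int|b|^2\rho$. We have $M(T)=1$. Jensen's inequality and \eqref{eq:klt} give $M(\delta)\ge\E_{p_\delta}[\rho_\delta/p_\delta]\ge e^{-\cE_*}\ge1-\cE_*$. For \eqref{eq:budget}, note that each time lies in at most $N$ of the intervals $(t'_{k-1},t_k)$.
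\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:faithful}]
Let $z=\rho_t/p_t$ and $A_t=\{z\ge\frac12\}$. The function $z-1-\log z$ is nonnegative, and it exceeds $\frac16$ outside $A_t$. Its mean under $p_t$ is at most $\cE_*$, by \eqref{eq:klt} and $M(t)\le1$. Hence $p_t(A_t^c)\le6\cE_*$.

Next, $\tilde s-s=(a-s)+b$. Jensen's inequality gives $\E_{p_t}|a_t-s_t|^2\le R_t$, and $p_t\le2\rho_t$ on $A_t$. The integral in the lemma is therefore at most $2\int R_t\,dt+4\iint|b|^2\rho\le6\cE_*$.
\end{proof}

\subsection{Error due to one jump and one noising step}

\begin{lemma}\label{lem:jump}
For $t'\le t$ there is a function $\alpha:\R^d\to(0,1]$ with $\tilde f(t',t,\cdot)_\#(\alpha\rho_t)=\rho_{t'}$. In particular $\int(1-\alpha)\rho_t=M(t)-M(t')$.
\end{lemma}
\begin{proof}
Take $\alpha(x)=\exp(-\int_{t'}^t\kappa_r(Y_r)\,dr)$, where $Y_t=x$. By \eqref{eq:kill}, $(\alpha\rho_t/\tilde p_t)(Y_t)=(\rho_{t'}/\tilde p_{t'})(Y_{t'})$. The map $Y_t\mapsto Y_{t'}$ pushes $\tilde p_t$ to $\tilde p_{t'}$, which proves the claim.
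\end{proof}

Let $Q_{t',t}$ be the transition kernel, forward in time, of
\[
d\xi_r=\big(-\xi_r-2b_r(\xi_r)\big)dr+\sqrt2\,dW_r .
\]
We also write $P_g$ for the transition kernel of the forward process over time $g$.

\begin{lemma}\label{lem:noise}
For $t'\le t$ we have $\rho_{t'}Q_{t',t}\le\rho_t$. If $g=t-t'>0$, then for all $y,y'\in\R^d$,
\[
\KL{Q_{t',t}(y,\cdot)}{P_g(y',\cdot)}\le2\,\E\Big[\int_{t'}^t|b_r(\xi_r)|^2dr\ \Big|\ \xi_{t'}=y\Big]+\frac{|y-y'|^2}{2g}.
\]
\end{lemma}
\begin{proof}
Take $0\le\phi\in C_c^\infty$ and put $\phi_r=Q_{r,t}\phi$. All spatial derivatives of the drift of order at least one are bounded. Hence $\phi_r$ is smooth with bounded derivatives and solves the backward equation $\dot\phi_r=-\Delta\phi_r+(x+2b_r)\cdot\nabla\phi_r$. With \eqref{eq:fp} this gives $\frac d{dr}\int\rho_r\phi_r=\int\kappa_r\rho_r\phi_r\ge0$. So $\int\rho_{t'}\,Q_{t',t}\phi\le\int\rho_t\phi$, which is the first claim.

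For the second we use coupling by change of measure, as in \cite{atw}. Start $\xi$ at $y$ and set
\[
\xi'_r=\xi_r+e^{-(r-t')}\,\frac{t-r}{g}\,(y'-y).
\]
Then $\xi'_{t'}=y'$, $\xi'_t=\xi_t$, and $d\xi'_r=(-\xi'_r+D_r)\,dr+\sqrt2\,dW_r$ with
\[
D_r=-2b_r(\xi_r)-e^{-(r-t')}(y'-y)/g .
\]
For an adapted drift $U$, the law of $W+\int U\,dr$ has relative entropy at most $\frac12\E\int|U|^2dr$ with respect to Wiener measure \cite[Proposition 1]{lehec}. Apply this with $U=D/\sqrt2$ and use data processing. The divergence in the lemma is then at most $\frac14\E\int|D_r|^2dr$. Finally $|D_r|^2\le8|b_r(\xi_r)|^2+2|y-y'|^2/g^2$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:multi}}

\begin{proof}
We may assume that the stated bound is finite. Let $f_k$ and $\tilde f_k$ be the two maps at step $k$, and let $\alpha_k$ be the function from Lemma~\ref{lem:jump} for $[t'_{k-1},t_k]$. Define the sampler's kernel and a reference kernel by
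\[
\mathsf K_k(x,\cdot)=P_{g_k}(f_k(x),\cdot),\qquad \mathsf S_k(x,\cdot)=Q_{t'_{k-1},t_{k-1}}(\tilde f_k(x),\cdot).
\]
Start from $\mu_K=\pi_K=\gamma=\rho_T$, and set
\[
\mu_{k-1}=(\alpha_k\mu_k)\mathsf S_k,\qquad \pi_{k-1}=\mu_{k-1}+(\pi_k-\alpha_k\mu_k)\mathsf K_k .
\]
By induction, $\pi_k$ is a probability measure and $\mu_k\le\pi_k$. Lemmas~\ref{lem:jump} and~\ref{lem:noise} give $\mu_k\le\rho_{t_k}$, also by induction.

\emph{Lost mass.} Step $k$ lowers the mass of $\mu$ by $\int(1-\alpha_k)\,d\mu_k\le M(t_k)-M(t'_{k-1})$. By \eqref{eq:budget}, $\mu_0$ has mass at least $1-N\cE_*$. Both $\pi_0$ and $\tilde p_{t_0}$ dominate $\mu_0$, so
\begin{equation}\label{eq:h1}
H^2(\tilde p_{t_0},\pi_0)\le2\,\TV(\tilde p_{t_0},\pi_0)\le2N\cE_* .
\end{equation}

\emph{Added drift.} Let $\beta=d(\alpha_k\mu_k)/d\pi_k\in[0,1]$. Then $\pi_{k-1}$ is the image of $\pi_k$ under the kernel $\beta(x)\mathsf S_k(x,\cdot)+(1-\beta(x))\mathsf K_k(x,\cdot)$. The chain rule and convexity of KL give
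\[
\KL{\pi_{k-1}}{\hat p_{t_{k-1}}}\le\KL{\pi_k}{\hat p_{t_k}}+\int\KL{\mathsf S_k(x,\cdot)}{\mathsf K_k(x,\cdot)}\alpha_k(x)\,\mu_k(dx).
\]
If $g_k=0$, then $\epsilon_k=0$ and the integral vanishes. Otherwise apply Lemma~\ref{lem:noise}. When $\xi$ starts from $(\tilde f_k)_\#(\alpha_k\mu_k)\le\rho_{t'_{k-1}}$, its distribution at each later time $r$ is at most $\rho_r$. Also $\alpha_k\mu_k\le\tilde p_{t_k}$. By Lemma~\ref{lem:mass}, the integral is at most
\[
2\big(M(t_{k-1})-M(t'_{k-1})\big)+\frac{\epsilon_k^2}{2g_k}.
\]
Since $M$ is nondecreasing, summing and using \eqref{eq:budget} gives
\begin{equation}\label{eq:h2}
H^2(\pi_0,\hat p_{t_0})\le\KL{\pi_0}{\hat p_{t_0}}\le2N\cE_*+\sum_k\frac{\epsilon_k^2}{2g_k}.
\end{equation}
By \eqref{eq:klt}, $H^2(p_{t_0},\tilde p_{t_0})\le\cE_*$. Combine this with \eqref{eq:h1} and \eqref{eq:h2} by the triangle inequality, and use $1+2\sqrt2\le4$.
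\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Counterexamples for samplers without added noise appear in \cite{lisharp,liunified}. The following one also withstands the noising steps. Here $p_t=\gamma$ and $s_t(x)=-x$. Let $\mathbf e$ be the first basis vector and $x^{(1)}=x\cdot\mathbf e$. Put
\[
L_0=L-1,\qquad\omega=\min\big\{1,\es\sqrt{L_0/(2K)}\big\},\qquad\lambda=\omega/(2K),
\]
\[
\psi(y)=\big(\omega-L_0\operatorname{dist}(y,\lambda\mathbb Z)\big)_+,\qquad\hat s_t(x)=-x+\psi(x^{(1)}+\omega t)\,\mathbf e .
\]
This estimate is $L$-Lipschitz.

\paragraph{Score error.} The integral of $\psi^2$ over one period is at most $2\omega^3/(3L_0)$. The one-dimensional Gaussian density is unimodal and bounded by $1$. Its sum over any translate of $\lambda\mathbb Z$ is therefore at most $1/\lambda+1$. Hence
\[
\E_\gamma|\hat s_t-s_t|^2\le\frac{2\omega^2}{3L_0}(2K+\omega)\le\frac{2K\omega^2}{L_0}\le\es^2 .
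\]

\paragraph{One jump.} The first coordinate of the PF-ODE solves $\dot y=-\psi(y+\omega t)\le0$. Each line $y+\omega t\in\lambda\mathbb Z$ is a solution, and distinct solutions do not cross. So $y+\omega t$ varies by at most $\lambda$ along any solution. It follows that, for every $x$,
\[
\hat f(t',t,x)^{(1)}\ge x^{(1)}+\big(\omega(t-t')-\lambda\big)_+ .
\]

\paragraph{The output.} Run Algorithm~\ref{alg} with identity maps and the same Gaussian variables, and let $\Gamma\sim\mathcal N(0,1)$ be the first coordinate of its output. Unrolling the recursion gives
\[
\hat x_0^{(1)}\ge\Gamma+\sum_ke^{-(g_1+\dots+g_k)}(\omega h'_k-\lambda)_+ .
\]
Since $\sum_kh'_k\ge T-t_0\ge1$, there is a least $j$ with $\sum_{k\le j}h'_k\ge1$. Then $\sum_{k<j}g_k\le\sum_{k<j}h'_k<1$, and $g_j\le t_{j-1}\le t_0+\sum_{k<j}h'_k<2$. Keeping the terms with $k\le j$,
\[
\hat x_0^{(1)}\ge\Gamma+e^{-3}(\omega-K\lambda)=\Gamma+e^{-3}\omega/2 .
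\]
Thus $\mathbb P(\hat x_0^{(1)}>0)\ge\frac12+\omega/110$, while this half-space has probability $\frac12$ under $\gamma$. Finally $L_0\ge L/2$ gives $\omega\ge\frac12\min\{1,\es\sqrt{L/K}\}$. \qed

\section{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:student}}

In this section $\pC$ denotes a deterministic quantity bounded by a universal polynomial in $d,m_2,T,1/\delta,1/\eta$. Its value may change between lines. For $\delta>0$, both $B$ and $1/\sigma_\tau$ are at most $\pC$.

\subsection{A differentiable unbiased estimator}

\begin{lemma}\label{lem:est}
For every bounded Borel $v$, $\ \tilde s_t(x)=e^{-2(T-t)}x+\E\,\Xi_t(x;r,Z)$.
\end{lemma}
\begin{proof}
We have $\nabla P_{T-t}\log\gamma=-e^{-2(T-t)}x$. Let $\ell=r-t+\tau$. Since $\nabla P_t=e^{-t}P_t\nabla$,
\[
P_{r-t}(2\nabla\cdot a_r+c_r)=2e^{\ell-\tau}\,\nabla\cdot P_\ell v_r+P_\ell(|v_r|^2).
\]
For bounded $\phi$ and $X=e^{-\ell}x+\sigma_\ell Z$, differentiating the kernel gives
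\[
\nabla P_\ell\phi=\frac{e^{-\ell}}{\sigma_\ell}\E[Z\phi(X)],\qquad\nabla^2P_\ell\phi=\frac{e^{-2\ell}}{\sigma_\ell^2}\E[(ZZ^\top-I)\phi(X)].
\]
Substituting into \eqref{eq:u} gives \eqref{eq:xi}.
\end{proof}

A single sample of $\Xi$ is only as regular as $v$. We gain one derivative by rounding to a randomly shifted lattice, a standard device known as dithering.

\begin{lemma}\label{lem:grid}
Let $\delta>0$ and let $v$ be as in \eqref{eq:v}. There is a random field $v^\flat$, of class $C^1$ in $x$, with $|v^\flat|\le B$, $\|\nabla v^\flat\|\le\pC$ and $\E\,\cE(v^\flat)\le\cE_*+\eta/2$. Evaluating it takes one evaluation of $v$.
\end{lemma}
\begin{proof}
Let $\lambda\in(0,1)$ and let $U$ be uniform on $[0,\lambda)^d$. Let $[x]$ be a nearest point to $x$ in $U+\lambda\mathbb Z^d$. Choose a $C^1$ function $\chi:\R\to[0,1]$ supported in $(-\frac12,\frac12)$, equal to $1$ on $[-\frac{1-\lambda}2,\frac{1-\lambda}2]$, with $|\chi'|\le4/\lambda$. Set
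\[
v_t^\flat(x)=v_t([x])\prod_{j=1}^d\chi\big(([x]-x)_j/\lambda\big).
\]
This field vanishes near the cell boundaries. It is therefore $C^1$, with $\|\nabla v^\flat\|\le4B\sqrt d/\lambda^2$.

The vector $[X_{t+\tau}]-X_{t+\tau}$ is uniform on a centered cube of side $\lambda$ and is independent of $(X_t,X_{t+\tau})$. Condition on $X_t$. The product of cutoffs differs from $1$ with probability at most $d\lambda$. Since $X_{t+\tau}$ is Gaussian with covariance $\sigma_\tau^2I$, the laws of $[X_{t+\tau}]$ and $X_{t+\tau}$ are within $\lambda\sqrt d/\sigma_\tau$ in total variation. On the ball of radius $B$, the function $y\mapsto|y-s_t(X_t)|^2$ has oscillation at most $B^2+4B|s_t(X_t)|$. With \eqref{eq:mom} we obtain
\[
\E\,\cE(v^\flat)\le\cE(v)+T\lambda\big(d+\sqrt d/\sigma_\tau\big)\big(B^2+4B\sqrt d/\sigma_\delta\big).
\]
Take $\lambda=1/\pC$ so that the last term is at most $\eta/2$.
\end{proof}

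\subsection{Proving Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
Condition on $v^\flat$, and build $u,w,\kappa,\Xi$ from it. The derivative bounds of Appendix~\ref{app:lik} and \eqref{eq:pde} give
\begin{equation}\label{eq:ubounds}
\|\nabla^2u_t\|\le\pC,\qquad|\nabla u_t(x)|+|\nabla\dot u_t(x)|\le\pC(1+|x|).
\end{equation}

\emph{The layers.} Let $h=(T-\delta)/n$ and $T_i=\delta+ih$. Independently for each $i<n$, draw $\vartheta_i$ uniformly from $[T_i,T_{i+1}]$, then $\varrho_i$ uniformly from $[\vartheta_i,T]$, and $Z_i\sim\gamma$. Put
\[
V_i(x)=\big(1+e^{-2(T-\vartheta_i)}\big)x+\Xi_{\vartheta_i}(x;\varrho_i,Z_i).
\]
Choose $\Lambda_i=\pC(1+|Z_i|^2)\ge2$ that bounds $|\Xi_{\vartheta_i}(\cdot\,;\varrho_i,Z_i)|$ and $\|\nabla V_i\|$ everywhere. By Lemma~\ref{lem:est} and dominated convergence,
\begin{equation}\label{eq:unb}
\E[V_i(x)\mid\vartheta_i]=w_{\vartheta_i}(x),\qquad\E[\nabla\cdot V_i(x)\mid\vartheta_i]=\nabla\cdot w_{\vartheta_i}(x).
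\end{equation}
Set $G_i(x)=x-hV_i(x)$ if $h\Lambda_i\le\frac12$, and $G_i(x)=x$ otherwise. Each $G_i$ is an invertible residual layer in the sense of \cite{behr}, and hence a $C^1$ diffeomorphism.

\emph{The likelihood.} Let $y_0\sim p_\delta$ be independent of the layers, and let $y_{i+1}=G_i(y_i)$. Then $y_i$ is independent of layer $i$. If $h\Lambda_i\le\frac12$, the coefficient $1-h(1+e^{-2(T-\vartheta_i)})$ lies in $[0,1]$. So in all cases $|y_{i+1}|\le|y_i|+h\Lambda_i$, and hence $\E|y_i|^2\le\pC$.

Let $q=(G^{-1})_\#\gamma$. Since $u_T=\log\gamma$, the change of variables formula gives
\[
\log q(y_0)-u_\delta(y_0)=\sum_{i<n}I_i,\qquad I_i=u_{T_{i+1}}(y_{i+1})-u_{T_i}(y_i)+\log\det\nabla G_i(y_i).
\]
We claim that
\begin{equation}\label{eq:taylor}
\Big|I_i-\int_{T_i}^{T_{i+1}}\dot u_t(y_i)\,dt+h\big(V_i\cdot\nabla u_{\vartheta_i}+\nabla\cdot V_i\big)(y_i)\Big|\le\pC h^2\Lambda_i^2(1+|y_i|^2).
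\end{equation}
Suppose first that $h\Lambda_i\le\frac12$. Expand $u_{T_{i+1}}$ to first order at $y_i$, and replace $\nabla u_{T_{i+1}}$ by $\nabla u_{\vartheta_i}$. Both errors have the stated size, by \eqref{eq:ubounds} and $|V_i(x)|\le2|x|+\Lambda_i$. For the determinant, use $|\log\det(I-A)+\operatorname{tr}A|\le d\|A\|^2$ for $\|A\|\le\frac12$. If instead $h\Lambda_i>\frac12$, then $I_i$ equals the integral in \eqref{eq:taylor}. The left side is then at most $\pC h\Lambda_i(1+|y_i|^2)$, and $h\Lambda_i\le2h^2\Lambda_i^2$. This proves the claim.

Condition on $y_i$ in \eqref{eq:taylor} and apply \eqref{eq:unb} and \eqref{eq:key}. This yields
\[
\E I_i\ge\E\int_{T_i}^{T_{i+1}}\kappa_t(y_i)\,dt-\pC h^2\ge-\pC h^2 .
\]
Summing over $i$ and using Lemma~\ref{lem:mean}, we get $\E\,\KL{p_\delta}{q}\le\cE(v^\flat)+\pC/n$. Choose $n=\lceil2\pC/\eta\rceil$ and average over $v^\flat$ with Lemma~\ref{lem:grid}.

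\emph{The cost.} For a nontrivial layer, $G_i^{-1}(y)$ is the fixed point of the $\frac12$-contraction $x\mapsto y+hV_i(x)$. The map $G_i^{-1}$ is $2$-Lipschitz and satisfies $|G_i^{-1}(y)|\le2|y|+1$. So in computing $G^{-1}(x)$, intermediate points have norm $O(2^n(1+|x|))$, and errors grow by a factor of at most $2^n$. Hence $O(n+\log((1+|x|)/\zeta))$ iterations for each layer give accuracy $\zeta$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:student}}\label{app:student}

\begin{proof}
Telescope over the training grid and use $f_\theta(t,t,x)=x$. Minkowski's inequality and Assumption~\ref{a:cd} give
\begin{equation}\label{eq:tele}
\E|f_\theta(t'_{k-1},t_k,Y_{t_k})-Y_{t'_{k-1}}|^2\le\ecd^2(h'_k)^2 .
\end{equation}
In case (b), $Y_{t_k}\sim\tilde p_{t_k}$. Thus $\epsilon_k\le\ecd h'_k$, and Theorem~\ref{thm:multi} applies.

In case (a), let $\nu$ be the law of $Y_T$. Since $\tilde f(\delta,T,\cdot)$ is a diffeomorphism, $\KL{\nu}{\gamma}=\KL{p_\delta}{\tilde p_\delta}\le\cE_*$. The variable $e^{-g_1}Y_\delta+\sigma_{g_1}Z$ has law $p_{t_0}$. Compare the pair $(Y_T,\ e^{-g_1}Y_\delta+\sigma_{g_1}Z)$ with $(\hat x_1,\hat x_0)$ by the chain rule, as in \cite{jain}:
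\[
\KL{p_{t_0}}{\hat p_{t_0}}\le\KL{\nu}{\gamma}+\frac{\E|f_\theta(\delta,T,Y_T)-Y_\delta|^2}{2(e^{2g_1}-1)}\le\cE_*+\frac{T^2\ecd^2}{4g_1}.
\]
The last inequality uses \eqref{eq:tele} and $e^{2g_1}-1\ge2g_1$.
\end{proof}

\end{document}
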